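# Optimal Forecasting Policies in a Learning System with Arbitrarily Many Malicious Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a forecaster who predicts $N$ binary outcomes from the reports of $K$ experts. An unknown group of experts is honest and errs independently. All the others collude, know the outcomes, and adapt to the past. The *damage* is the expected absolute loss in excess of that of the optimal vote of the honest group. We determine the order of the minimax damage for every fixed vector of honest accuracies. Call this vector *critical* if some honest expert improves the vote while an independent copy of that expert would not improve it further. For large $K$ and $N\ge\ln K$, the damage is $\Theta(\sqrt N+\ln K)$ in the critical case and $\Theta(\ln K)$ otherwise. Thus one honest expert leaves damage of order $\sqrt N$, whereas two keep it bounded for all time. With equal accuracies, it is bounded exactly when the number of honest experts is even. A single deterministic forecaster attains these rates, knowing only $K$ and using $O(K^2+\ln^2N)$ amortized operations per stage. We also find the exact coefficient of $\ln K$ in the minimax damage.

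## I. Introduction

Guarantees for learning with expert advice usually treat the experts either as all stochastic or as all adversarial. Rating platforms and sensor networks are neither. They have some genuine participants with independent errors, together with any number of identities controlled by an attacker. The operator would like to know how much it costs not to know which participants are genuine.

Truong and Kiyavash [2] proposed a model of this situation, which was developed in [3] and by Etesami, Kiyavash, Leon, and Poor [1]. There the system runs the multiplicative weights (MW) rule, and one malicious expert maximizes its loss. Etesami et al. analyze the case of one honest expert and formulate the model for several honest experts of different accuracies. They close by asking what happens when there are many experts, and when the system is itself strategic and tries to detect the attacker.

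The closest later result is due to Bayraktar, Poor, and Zhang [4]. For one honest and one malicious expert, they show that MW suffers linear excess loss, and that a decreasing learning rate reduces it to $O(\sqrt N)$. For $h$ honest experts of known accuracies among $K$, exponential weights over the at most $K^h$ possible honest groups gives $O(\sqrt{N\ln K})$ [5].

In this paper we solve the strategic problem up to constant factors, for any number of malicious experts. The rate $\sqrt{N\ln K}$ turns out not to be tight for any fixed accuracies. Theorem 1 shows that the minimax damage has order

$$\min\{N,\ln K\}+\chi\sqrt N ,$$

where $\chi\in\{0,1\}$ is given by an explicit condition on the accuracies. We have $\chi=1$ for one honest expert, $\chi=0$ for two, and $\chi=0$ for almost every choice of three or more. No honest majority is needed, and the forecaster need not know the number of honest experts, their accuracies, or the horizon. Theorem 2 identifies the exact coefficient of $\ln K$ as the value of a linear program.

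The reason for bounded damage is as follows. To pass for honest, a malicious expert must be accurate and must err independently of the honest experts. It then supplies new information, and the forecaster can beat the honest vote. We build a forecaster that can be misled only after it has collected enough of this profit to pay for being misled. The critical accuracies are exactly those for which a useful expert can be impersonated without creating any profit.

Horizon-free regret for the absolute loss was known when one expert leads by a fixed gap, possibly after bounded corruption [7]–[9], or is almost perfect [10], [11]. Our adversary can erase every gap and has no budget. The adversary of [12] overwrites one expert's gain per stage, which is a different model, and [13] learns optimal votes when all experts are stochastic. Limiting an attacker's influence by its past contributions is the idea behind the recommender defenses of [14], [15], which use other losses and benchmarks. Sandomirskiy [16] separates bounded values from values of order $\sqrt N$ in almost-fair repeated games with incomplete information, according to whether small revelations are profitable. That work treats a fixed game known to both players and does not address unknown accuracies or growing $K$. Our algorithm uses two known components: the asymmetric aggregation of [17], [18] and exponentiated gradient regression [19].

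Section II gives the model. Section III constructs the forecaster and proves the dichotomy. Section IV finds the exact constant for many experts. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

A *profile* is a vector $\mu=(\mu_1,\dots,\mu_h)$ with $h\ge1$ and $\mu_i\in(0,1)\setminus\{\frac12\}$. (An expert of accuracy $\frac12$ can be counted as malicious.) There are $K>h$ experts. A *placement* is an injection $\sigma:[h]\to[K]$, and its image $H$ is the set of honest experts. Stage $t$ runs as follows.

1. The adversary chooses the outcome $y_t\in\{\pm1\}$ and the reports $x_t^j\in\{\pm1\}$ for $j\notin H$.
2. Expert $\sigma(i)$ reports $y_t$ with probability $\mu_i$ and $-y_t$ otherwise. These errors are independent of each other and of everything earlier.
3. The forecaster sees $x_t$, announces $\hat y_t\in[-1,1]$, sees $y_t$, and loses $|\hat y_t-y_t|/2=(1-y_t\hat y_t)/2$.

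This is the model of [1] in $\pm1$ notation, with many malicious experts and an unrestricted forecaster. The adversary knows $\mu$, $\sigma$, and the forecaster's policy, and may randomize. An *online* adversary sees the whole past. An *offline* adversary draws all its moves in advance.

We call $y_t\hat y_t$ the *gain* and put $s_t=y_tx_t$. A *rule* is an odd function $f$ of the reports with values in $[-1,1]$, so its gain is $f(s_t)$. For a law $Q$ on $\{\pm1\}^L$, let $Q_T$ be its marginal on $T\subseteq L$, and define

$$A(Q)=\max_f\mathbb E_Qf=\frac12\sum_s|Q(s)-Q(-s)| . \tag{1}$$

The maximum is attained by $f_Q(s)=\operatorname{sign}(Q(s)-Q(-s))$, with $\operatorname{sign}0=0$. Writing $\|\cdot\|$ for the $\ell_1$ norm, we have $A(Q_T)\le A(Q)$ and $|A(Q)-A(Q')|\le\|Q-Q'\|$.

Let $P$ be the product law of the honest coordinates of $s_t$, and put

$$a=A(P)\in(0,1),\qquad \beta=(1-a)/2 .$$

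The rule $f_P$ is the optimal weighted majority vote of the honest experts [6]. A forecaster who is told $\sigma$ and $\mu$ can use it to lose $\beta$ per stage in expectation. No forecaster does better if the outcomes are fair coins and the malicious reports are constant.

**Definition 1.** The *damage* over $N$ stages is the expected total loss minus $N\beta$. The *minimax damage* $D_N(K,\mu)$ is the infimum over forecasters, which may depend on $N,K,\mu$, of its supremum over placements and online adversaries.

For a finite family $S$ of independent experts, let $a(S)$ be the value of (1) at their product law.

**Definition 2.** The profile is *critical* if some $i\in H$ satisfies

$$a(H\setminus\{i\})<a(H)=a(H\cup\{i'\}),$$

where $i'$ is a new independent expert with the same accuracy as $i$. We set $\chi=1$ for a critical profile and $\chi=0$ otherwise.

Unless stated otherwise, constants depend only on $\mu$.

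### A. Preliminary Results

For independent experts with accuracies in $(0,1)$, define

$$w_i=\Big|\ln\frac{\mu_i}{1-\mu_i}\Big|,\qquad w(S)=\sum_{i\in S}w_i,\qquad m(S)=\min_{s\in\{\pm1\}^S}\Big|\sum_{i\in S}w_is_i\Big| .$$

**Lemma 1.** Let $S\subseteq S'$. Then $a(S)=a(S')$ if and only if $m(S)\ge w(S'\setminus S)$. If $a(S)<a(S')$, then

$$m(S')\le w(S'\setminus S)-m(S). \tag{2}$$

*Proof.* Flipping a coordinate does not change (1), so assume that all accuracies are at least $\frac12$. For the product law $Q$ on $S'$, the sign of $Q(s)-Q(-s)$ is that of $\sum w_is_i$. Group the terms of (1) by $s_S$ and apply the triangle inequality. Equality $a(S)=a(S')$ holds exactly when no group contains terms of opposite signs. This means $|\sum_{S}w_is_i|\ge w(S'\setminus S)$ for every $s_S$. For (2), take signs with sum $m(S)$ on $S$ and negative signs elsewhere. ∎

Hence **a profile is critical if and only if, for some $i$, the signed sums $\sum_{j\ne i}\pm w_j$ include $0$ and avoid the interval $(0,2w_i)$.** Indeed, avoiding the interval is equivalent to $m(H)\ge w_i$. Given this, $m(H\setminus\{i\})<w_i$ holds exactly when some signed sum vanishes.

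We use the following standard result [5, Theorem 2.2]. Given $d$ predictors with gains in $[-1,1]$ and a horizon $n$, exponential weights with a suitable fixed rate gains at least as much as each predictor, less

$$\sqrt{2n\ln d}, \tag{3}$$

on every initial segment. We call this algorithm Hedge.

For comparison with our results, we record the exact linear damage suffered by MW. This closes the gap between the two bounds of [4].

**Proposition 1.** Let $K=2$ and $h=1$. Suppose the forecaster announces the weighted mean of the reports, starts from equal weights, and multiplies the weight of each wrong expert by $\epsilon\in(0,1)$. The largest expected loss that an online adversary can impose is

$$N\Big(1-\mu+\mu(1-\mu)\frac{1-\epsilon}{2(1+\epsilon)}\Big)+O_\epsilon(1).$$

*Proof.* The malicious relative weight is $\rho_j=1/(1+\epsilon^{-j})$ for an integer state $j$, initially $0$. A lie gives expected loss $1-\mu+\mu\rho_j$ and raises $j$ by one with probability $\mu$. A true report gives $(1-\mu)(1-\rho_j)$ and lowers $j$ by one with probability $1-\mu$.

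Put $v_j=\sum_{l\ge j}(\mu\rho_l+(1-\mu)\rho_{l+1})\ge0$. After a lie, the expected loss plus the expected increment of $v$ is $1-\mu+\mu(1-\mu)(\rho_j-\rho_{j+1})$. After a true report it is the same expression with $j-1$ in place of $j$. The largest difference is $\rho_0-\rho_1=(1-\epsilon)/(2(1+\epsilon))$, so summing gives the upper bound. The policy of [4], which lies at $j=0$ and is truthful at $j=1$, attains this difference at every stage and keeps $v$ bounded. ∎

## III. Optimal Forecaster for Unknown Accuracies

We first show that, if the malicious experts add no value and the profile is not critical, a smallest optimal committee of independent experts is entirely honest. Let $r$ be the least size of a set $R\subseteq H$ with $a(R)=a$.

**Lemma 2.** Let $U\supseteq H$ be a finite family of independent experts with accuracies in $[0,1]$ and $a(U)=a$. Let $T\subseteq U$ satisfy $a(T)=a$ and $|T|\le r$. Then $|T|=r$. If $T\not\subseteq H$, then the profile is critical and $T\setminus H=\{j\}$, where $j$ is the only member of $U\setminus H$ with accuracy different from $\frac12$.

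*Proof.* Since $a(U)<1$, all accuracies lie in $(0,1)$. Choose an inclusion-minimal $T_0\subseteq T$ with $a(T_0)=a$. If $T_0\subseteq H$, then $|T_0|\ge r$, so $T=T_0$ and we are done.

Otherwise take $j\in T_0\setminus H$ and put $S=T_0\cap H$. By minimality, $a(S)\le a(T_0\setminus\{j\})<a$. Lemma 1 gives

$$w(H\setminus S)\le w(U\setminus T_0)\le m(T_0)\le w_j\le w(U\setminus H)\le m(H)\le w(H\setminus S)-m(S).$$

The second and fifth inequalities use $a(T_0)=a(H)=a(U)$. The third and sixth are (2) for $T_0\setminus\{j\}\subset T_0$ and for $S\subset H$. Therefore equality holds throughout.

The set $H\setminus S$ is nonempty and its weights are positive. If it had two or more elements, a zero sum on $S$ and mixed signs on $H\setminus S$ would give $m(H)<w(H\setminus S)$. Hence $H\setminus S=\{i\}$ and $w_i=w_j=w(U\setminus H)$.

So $j$ is the only member of $U\setminus H$ with positive weight, and up to a flip it is a copy of $i$. As $a(S)<a=a(H\cup\{j\})$, the profile is critical. Finally, $T$ contains $S\cup\{j\}$, which has size $h\ge r$. Thus $T=S\cup\{j\}$ and $|T|=r$. ∎

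We turn this into a test. Given a law $Q$ on $\{\pm1\}^L$ and a tolerance $\tau$, call $T\subseteq L$ *admissible* if

$$A(Q_T)\ge A(Q)-\tau\quad\text{and}\quad\|Q-Q_{\{i\}}\otimes Q_{L\setminus\{i\}}\|\le\tau\ \text{ for all }i\in T .$$

The admissible sets of least size are *selected*. Let $\mathcal L(Q,\tau)$ be the list of their rules $f_{Q_T}$.

**Definition 3.** A rule is *clean* if it depends only on the honest reports and has $P$-mean $a$. A list is *sound* if it has at most $2^{h+1}$ rules, contains a clean rule, and, when $\chi=0$, contains only clean rules.

A clean rule has conditional expected gain exactly $a$, whatever the adversary does.

**Lemma 3.** There is $\tau_0>0$ such that $\mathcal L(Q,\tau)$ is sound whenever $\tau\le\tau_0$, $H\subseteq L$, and

$$\|Q-P\otimes Q_{L\setminus H}\|\le\tau^2,\qquad A(Q)\le a+\tau/2 .$$

The constant $\tau_0$ does not depend on $L$.

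*Proof.* Take $\tau\le\frac13$, and let $R\subseteq H$ have size $r$ and $a(R)=a$. Every honest $i$ satisfies $\|Q-Q_{\{i\}}\otimes Q_{L\setminus\{i\}}\|\le3\tau^2\le\tau$. Also $A(Q_R)\ge a-\tau^2\ge A(Q)-\tau$. Thus $R$ is admissible, and the selected sets have size at most $r$.

We claim that for small $\tau$, any two selected sets $T,T'$, possibly equal, satisfy

$$|T|=r,\qquad|(T\cup T')\setminus H|\le\chi,\qquad a(T)=a\ \text{ if }T\subseteq H. \tag{4}$$

Otherwise there are counterexamples with $\tau\to0$. The set $U=H\cup T\cup T'$ has at most $3h$ elements. After relabeling and passing to a subsequence, $H,T,T',U$ are fixed and $Q_U$ converges.

Every member of $U$ passes the independence test. Splitting off one coordinate at a time gives $\|Q_U-\bigotimes_{i\in U}Q_{\{i\}}\|\le3h\tau$. The limit is therefore a product law, and its marginal on $H$ is $P$. Moreover,

$$a-\tau^2-\tau\le A(Q_T)\le A(Q_U)\le a+\tau/2 ,$$

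and likewise for $T'$. In the limit, $a(T)=a(T')=a(U)=a$. Lemma 2, applied to $T$ and to $T'$, now gives (4), a contradiction.

By (4), $R$ is selected, and the union of the selected sets has at most $\chi$ elements outside $H$. If $T\subseteq H$ is selected, then $a(T)=a$ and $\|Q_T-P_T\|\le\tau^2$. For small $\tau$, the rule $f_{Q_T}$ agrees with $f_{P_T}$ wherever the latter is nonzero, so it is clean. ∎

The forecaster below combines two predictors. The *incumbent* follows the list selected in the previous epoch. The *challenger* collects the profit offered by the malicious experts, using a shortlist to avoid searching over subsets of $[K]$.

---

**Algorithm 1.** The parameter is an integer $\lambda\ge2$, with default value $\lceil\ln 2K\rceil$. In epoch $k=1,2,\dots$ put

$$\tau=2^{-k},\qquad\delta=4^{-k},\qquad b=\lambda\,64^k,\qquad n=2b/\delta=2\lambda\,256^k .$$

The epoch has $n$ stages, divided into blocks of length $b$. It consults only the experts $j$ with $\ln(2j)\le\lambda2^k$. For the default $\lambda$, these are all the experts.

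1. **Shortlist.** The *mark* of $j$ in a block is the absolute value of the empirical mean of $s^j$. It is replaced by $0$ if the empirical covariance of $s^j$ with some other consulted coordinate exceeds $3\delta$ in absolute value. The *score* of $j$ is its least mark over the completed blocks of the epoch. The shortlist is initially empty. After each block it consists of the $k$ highest scorers, or of all consulted experts if there are fewer. Let $L$ be the shortlist at the middle of the epoch.

2. **Challenger.** In each block, $c_t$ is the output of Hedge on two predictors. All three are restarted at the beginning of the block.
   - The *table predictor* is Hedge on all maps $\{\pm1\}^J\to\{\pm1\}$ of the reports in $J$. Here $J$ is the current shortlist, joined with $L$ in the second half of the epoch.
   - The *linear predictor* announces $v_t\cdot x_t$, clipped to $[-1,1]$. Here $v_t$ is the Hedge average of the coordinate vectors $u=\pm k\mathbf e_j$, $j$ consulted, with $u$ credited the gain $\operatorname{sign}(1-v_t\cdot s_t)\,u\cdot s_t/k$.

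3. **Incumbent.** The value $d_t$ is the output of Hedge, run through the whole epoch on the list from the previous epoch. If that list is absent or empty, $d_t=0$.

4. **Prediction.** Start the epoch with $W=\delta^2$. Announce $\hat y_t=(d_t+Wc_t)/(1+W)$, and then multiply $W$ by $1+\delta y_t(c_t-d_t)$.

5. **New list.** Let $Q$ be the empirical law of the coordinates of $s_t$ in $L$ over the second half of the epoch. Pass on $\mathcal L(Q,\tau)$, truncated to $k$ rules.

---

Let $E_k$ be the following event. For every block of epoch $k$ and every set $J$ of at most $k$ consulted malicious experts, the empirical law $\hat Q$ of $s_t$ in that block satisfies

$$\|\hat Q_{H\cup J}-P\otimes\hat Q_J\|\le\delta . \tag{5}$$

By Lemma 7 (Appendix A), $\mathbb P(E_k^c)\le\exp(-\lambda4^k/4)$ for all large $k$. The *shortfall* of a predictor on a set of stages is the sum over those stages of $a$ minus its gain. The damage is half the expected shortfall of $\hat y$.

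**Lemma 4.** There is $k_0$ with the following property. Suppose $k\ge k_0$, all honest experts are consulted in epoch $k$, and $E_k$ holds. Then:

(a) the shortfall of $\hat y$ on every initial segment of the epoch is at most $10\delta n$;

(b) if the list passed on is not sound, the shortfall of $\hat y$ on the whole epoch is at most $-\tau n/8$.

*Proof.* Put $\theta=\min_i|\mu_i-\frac12|$. By (5), the empirical law of an honest coordinate and any other consulted coordinate is within $\delta$ of a product law. Their covariance is thus at most $3\delta$ in absolute value. Every honest score is therefore at least $2\theta-\delta\ge\theta$.

Call a block *crowded* if more than $k$ experts have score at least $\theta$ at its end. Scores do not increase, so the crowded blocks form an initial segment. After an uncrowded block the shortlist contains $H$.

Since $|J|\le2k$ and $\lambda\ge2$, (3) bounds the regret of the table predictor in a block by $\sqrt{2b\,4^k\ln2}\le\delta b$. The same bound holds for the regret of the challenger to its two components. We obtain three estimates for the challenger.

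- *In a crowded block, its shortfall is at most $-(1-a)b/2$.* Choose $k$ experts whose means $m_j$ in this block satisfy $|m_j|\ge\theta$ and whose covariances are at most $3\delta$ in absolute value. Put $u_j=1/(km_j)$ for these experts and $u_j=0$ otherwise. Then $\|u\|\le1/\theta\le k$. Also $u\cdot s_t$ has empirical mean $1$ and variance at most $(1/k+3\delta)/\theta^2$. By Lemma 8 and the Cauchy–Schwarz inequality, the challenger's average gain is at least
$$1-\theta^{-1}\sqrt{1/k+3\delta}-k\sqrt{2\cdot32^{-k}}-\delta ,$$
which exceeds $(1+a)/2$ for large $k$.
- *In a block following an uncrowded block, its shortfall is at most $3\delta b$.* The rule $f_P$ is an average of available tables, and by (5) its average gain is at least $a-\delta$.
- *On any part of any block, its shortfall is at most $2b=\delta n$.*

The third estimate is needed only for the first uncrowded block and for a final incomplete block. So the challenger's shortfall on every initial segment is at most $5\delta n$. By Lemma 9, that of $\hat y$ is larger by at most $5\delta n$. This proves (a).

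For (b), suppose first that all blocks of the first half are crowded. Then the shortfall of $\hat y$ is at most $-(1-a)n/4+10\delta n$.

Otherwise $H\subseteq L$. Averaging (5) over the second half gives $\|Q-P\otimes Q_{L\setminus H}\|\le\delta=\tau^2$. For $k\ge2^{h+1}$, truncation does not affect a sound list. Lemma 3 therefore forces $A(Q)>a+\tau/2$. The table predictor competes with $f_Q$ in every block of the second half, so the challenger's shortfall there is at most $(-\tau/2+2\delta)n/2$. The shortfall of $\hat y$ on the epoch is then at most $-\tau n/4+11\delta n$.

Both bounds are at most $-\tau n/8$ for large $k$. ∎

Thus spoiling a list gives the forecaster a profit of order $\tau n$, while a spoiled list costs only order $\tau^2n$. We now sum over epochs.

**Proposition 2.** There is $C_0$ such that for all $\lambda\ge2$, $K$, $N$, placements, and online adversaries, the damage of Algorithm 1 is at most

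$$C_0\lambda\Big(1+\frac{\ln(2\max H)}{\lambda}\Big)^8+C_0\chi\sqrt N .$$

*Proof.* Enlarge $k_0$ so that $k_0\ge13$ and Lemma 7 applies. Let $k_1\ge k_0$ be the first such epoch in which all honest experts are consulted. The total length of epochs $1,\dots,k_1$ is $O(\lambda256^{k_1})$, which is covered by the first term. So assume that $N$ lies beyond them.

For $k\ge k_1$, let $\Delta_k$ be the shortfall of $\hat y$ in epoch $k$. Define $\Phi_k$ and $M_k$ as follows.

- If the list used in epoch $k$ is not sound, put $\Phi_k=10\delta_kn_k$ and $M_k=0$.
- If it is sound, put $\Phi_k=0$. Let $M_k$ be the shortfall of the incumbent when $\chi=0$, and that of the first clean rule of the list when $\chi=1$.

The list is fixed before the epoch, and the Hedge weights are fixed before each stage. Hence $M_k$ is a sum of martingale differences. It has mean zero, and the Azuma–Hoeffding inequality gives $\mathbb P(M_k<-\delta_kn_k)\le\exp(-\lambda16^k)$.

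Put $r_k=\delta_k+\chi\sqrt{2(h+1)n_k}$. On $E_k$,

$$\Delta_k\le\Phi_k+M_k+r_k . \tag{6}$$

For a sound list this follows from Lemma 9 and (3), and otherwise it is Lemma 4(a). The same inequality holds on initial segments of the epoch, with $M_k$ truncated accordingly.

On $E_k\cap\{M_k\ge-\delta_kn_k\}$ we have the stronger inequality

$$\Delta_k+\Phi_{k+1}\le\Phi_k+M_k+r_k . \tag{7}$$

If the next list is sound, this is (6). If it is not, then $\Phi_{k+1}=640\delta_kn_k$, and Lemma 4(b) gives

$$\Delta_k+\Phi_{k+1}\le(-\tau_k/8+640\delta_k)n_k\le-\delta_kn_k\le M_k .$$

Outside these events, (6) and (7) fail by at most $5n_k$. The resulting expected error is at most $\sum_k10n_k\exp(-\lambda4^k/4)$, which is bounded uniformly in $\lambda$.

Let stage $N$ lie in epoch $k_2$, and continue the play arbitrarily to the end of that epoch. Add (7) for $k_1\le k<k_2$ to the truncated form of (6) for $k_2$, and take expectations. The terms $\Phi_k$ telescope. The expected shortfall from epoch $k_1$ onward is at most $n_{k_1}+\sum_{k\le k_2}r_k+O(1)$. Since $n_{k_2}\le256N$, the sum is $O(1+\chi\sqrt N)$. ∎

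The square-root term is necessary, by Le Cam's two-point method.

**Lemma 5.** If $\mu$ is critical, then $D_N(K,\mu)\ge c\sqrt N$ for some $c>0$ and all $K>h$ and $N\ge1$. An offline adversary suffices.

*Proof.* Flipping reports if necessary, assume that all accuracies exceed $\frac12$. Let $i$ witness criticality, and put $\gamma=\min\{w_i,1\}/\sqrt N$.

Under hypothesis $j\in\{1,2\}$, position $j$ holds the honest expert $i$. Position $3-j$ simulates an independent expert of accuracy $\mu'$ with log-odds $w_i-\gamma$. The other honest experts have fixed positions, the remaining experts report $+1$, and the outcomes are independent fair coins.

Under either hypothesis the stages are independent. Each has Bayes error $\beta$, by Lemma 1 and $m(H)\ge w_i$. The excess loss at stage $t$ is therefore $\frac12\mathbb E_j(|g_j|-g_j\hat y_t)$, where $g_j=\mathbb E_j[y_t\mid x_t]$. The integrand is nonnegative.

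Let $B$ be the set of report vectors with $x^1\ne x^2$ for which the weighted vote of the other honest experts is zero. Each point of $B$ has the same probability under both hypotheses. By the signed-sum criterion, $\mathbb P(B)$ is bounded below by a positive constant. On $B$ we have $g_j=x^j\tanh(\gamma/2)$, so the two excess losses add to $\tanh(\gamma/2)$ for every prediction.

The Kullback–Leibler divergence between the hypotheses is $(\mu_i-\mu')\gamma\le\gamma^2/4$ per stage. By Pinsker's inequality, the two laws of the past are always within $\frac12$ in total variation. The two damages thus add to at least $\frac12N\,\mathbb P(B)\tanh(\gamma/2)=\Omega(\sqrt N)$. ∎

**Theorem 1.** For every profile $\mu$ there are positive constants $c,C,K_0$ such that the following hold for all $N\ge1$.

(i) For every $K>h$, placement, and online adversary, Algorithm 1 with the default parameter has damage at most
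$$C\big(\min\{N,\ln K\}+\chi\sqrt N\big).$$
It uses $O(N(K^2+\ln^2N))$ arithmetic operations, with an absolute implied constant.

(ii) For $K\ge K_0$,
$$D_N(K,\mu)\ge c\big(\min\{N,\ln K\}+\chi\sqrt N\big),$$
even if only offline adversaries are allowed.

(iii) For every $K>h$, $\sup_ND_N(K,\mu)$ is finite if and only if $\mu$ is not critical.

*Proof.* The bound in (i) follows from Proposition 2 and the trivial bound $N$.

For the running time, the covariances cost $O(K^2)$ per stage, the linear predictor $O(K)$, and the incumbent $O(k^2)$. Hedge over all tables factorizes over the patterns of reports in $J$, so it needs only one counter per pattern. Computing a new list costs $O(k4^k)=O(n)$ per epoch. Finally, $k=O(1+\ln N)$.

Part (ii) combines Lemma 5 with inequality (11), proved in Section IV. Part (iii) follows from (i) and Lemma 5. ∎

**Remark 1.** Lemma 3 uses compactness, so our constant $C$ is not explicit. It cannot be uniform over noncritical profiles, because for fixed $N$ and $K$ the minimax damage is continuous in $\mu$. Section IV gives the exact constant for the best forecaster as $K\to\infty$.

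### A. Beyond Simultaneous Reports

As in [1], our malicious experts do not see the honest reports of the current stage. The next result, proved in Appendix A, shows that this assumption cannot be dropped.

**Proposition 3.** Suppose the outcome is still fixed first, but the malicious reports are chosen after the honest reports are seen. Then for every profile, all large $K$, and all $N\ge\ln K$, the minimax damage is $\Theta(\sqrt{N\ln K})$.

Keeping reports sealed until all have been submitted therefore reduces the damage from order $\sqrt{N\ln K}$ to order $\ln K$ for every noncritical profile.

## IV. Exact Damage for Many Malicious Experts

Order the profile so that $|\mu_1-\frac12|\ge\dots\ge|\mu_h-\frac12|$. Let $y$ be a fair coin, and let $z$ be $y$ flipped independently with probability $\alpha\in[0,\frac12]$. The signal $z$ represents what the crowd as a whole reveals about the outcome.

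Let $\beta_l(\alpha)$ be the Bayes error for $y$ given $z$ and the first $l$ honest reports. By symmetry, it is also the Bayes error given those reports under the prior $(\alpha,1-\alpha)$. With $\mathrm{Ent}$ the binary entropy in nats, put

$$I_i(\alpha)=\mathrm{Ent}\big(\mu_i(1-\alpha)+(1-\mu_i)\alpha\big)-\mathrm{Ent}(\mu_i).$$

This is the mutual information between $y$ and the $i$th honest report, given $z$. Data processing and concavity give

$$I_1(\alpha)\ge\dots\ge I_h(\alpha)\ge2\alpha I_h(\tfrac12). \tag{8}$$

**Definition 4.** A *schedule* is a finite list of triples $(l,\alpha,\nu)$, with level $l\in\{0,\dots,h-1\}$, $\alpha\in[0,\frac12]$, and duration $\nu\ge0$, such that

$$\sum_{(l,\alpha,\nu):\ l<i}\nu I_i(\alpha)\le1\qquad\text{for every }i\in[h]. \tag{9}$$

Let $\kappa(\mu)$ be the supremum of $\sum\nu(\beta_l(\alpha)-\beta)$ over all schedules.

A triple describes $\nu\ln K$ stages during which the best $l$ honest experts have been identified. Constraint (9) says that an honest expert stays hidden only until it has produced $\ln K$ nats of evidence.

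The single triple $(0,\frac12,1/I_1(\frac12))$ is a schedule. Also $\beta_l(\alpha)-\beta\le\alpha-\beta\le2\alpha(\frac12-\beta)$. Together with (8) and the constraint for $i=h$, these facts give

$$\frac{\frac12-\beta}{\ln2-\mathrm{Ent}(\mu_1)}\le\kappa(\mu)\le\frac{\frac12-\beta}{\ln2-\mathrm{Ent}(\mu_h)} . \tag{10}$$

Below, $p_i(\cdot\mid y)$ is the law of the $i$th honest report given $y$, and $\bar p_i(\cdot\mid z)$ is its law given $z$.

**Lemma 6.** Fix a schedule, sorted by increasing level, and $\eta\in(0,\frac13)$. Assign $\lfloor(1-3\eta)\nu\ln K\rfloor$ consecutive stages to each triple. There are a random placement and an offline adversary against which every forecaster has expected loss at least $\beta_l(\alpha)-o(1)$ at each stage assigned to $(l,\alpha,\nu)$, and at least $\beta$ at all later stages. The $o(1)$ term tends to zero uniformly as $K\to\infty$.

*Proof.* Form $h$ disjoint pools of $G=\lfloor K/h\rfloor$ experts, and choose $\sigma(i)$ uniformly in pool $i$, independently. Leftover experts report $+1$. The outcomes are fair coins. At a stage with parameter $\alpha$, draw $z$ as above, and let the malicious members of pool $i$ report independently from $\bar p_i(\cdot\mid z)$. After the schedule, all malicious experts report $+1$, which gives the claim for later stages.

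We help the forecaster by revealing each $z$ and, at level $l$, the positions $\sigma(1),\dots,\sigma(l)$. Consider a stage of level $l$ and a pool $i>l$. Given the past, the hidden positions are independent, and $\sigma(i)$ has law

$$\pi(j)=\frac{\Lambda_j}{\sum_{j'}\Lambda_{j'}},\qquad\Lambda_j=\prod_{\text{past }t}\frac{p_i(x_t^j\mid y_t)}{\bar p_i(x_t^j\mid z_t)} .$$

The variable $\ln\Lambda_{\sigma(i)}$ is a sum of $O(\ln K)$ independent bounded terms. By (9), its mean is at most $(1-3\eta)\ln K$. Hence $\Lambda_{\sigma(i)}\le K^{1-2\eta}$ with probability $1-o(1)$.

Next, $\sum_j\Lambda_j/G$ is the density of the law of the pool's past with respect to the *null* law, under which all its members report from $\bar p_i$. It is therefore below $K^{-\eta}$ with probability at most $K^{-\eta}$. So $\pi(\sigma(i))=O(K^{-\eta})$ with probability $1-o(1)$, and

$$\mathbb E\sum_j\pi(j)^2=\mathbb E\,\pi(\sigma(i))=o(1).$$

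Given the past and the current $(y,z)$, the current reports of the pool have density

$$1+\sum_j\pi(j)\Big(\frac{p_i(x^j\mid y)}{\bar p_i(x^j\mid z)}-1\Big)$$

with respect to the null law. Under that law the bracketed terms are independent, centered, and bounded. The total variation distance is thus $O((\sum_j\pi(j)^2)^{1/2})$.

Replacing the current reports of all pools $i>l$ by null reports therefore changes the expected loss by $o(1)$. After this replacement, only $z$ and the $l$ revealed experts carry information about $y$, so the expected loss is at least $\beta_l(\alpha)$. ∎

For the single triple above, each assigned stage has excess loss at least $\frac12-\beta-o(1)$. Hence

$$D_N(K,\mu)\ge c\min\{N,\ln K\}\qquad\text{for }K\ge K_0 . \tag{11}$$

**Theorem 2.** For every profile there is $C$ such that, as $K\to\infty$ and $N/\ln K\to\infty$,

$$(\kappa(\mu)-o(1))\ln K\le D_N(K,\mu)\le(\kappa(\mu)+o(1))\ln K+C\chi\sqrt N .$$

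In particular, for a noncritical profile $D_N(K,\mu)\sim\kappa(\mu)\ln K$, however large $N$ is.

*Proof.* The lower bound follows by summing the estimates of Lemma 6, letting $\eta\to0$, and taking the supremum over schedules.

For the upper bound we use a forecaster that knows $\mu$. Let $C_1\ln K+C_1\chi\sqrt N$ bound the damage of Algorithm 1 with the default parameter. Fix $M$ with

$$M\beta\ge1/I_h(\tfrac12)+C_1+2 .$$

Then fix $\eta\in(0,\frac12)$ with $6hM\eta\le1$, and let $K$ be large. The first phase lasts $N_0=\lfloor M\ln K\rfloor$ stages. All probability estimates below are uniform in the placement and the adversary.

*First phase.* Each expert $j$ has weights $W_1(j),\dots,W_h(j)$, initially $1$. It is permanently *promoted* at the start of the first stage at which one of them exceeds $K^{1-\eta}$. Promoted experts are ranked in order of promotion. After seeing the reports, compute, for $i\in[h]$ and $v=\pm1$,

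$$q_i(v)=\frac1K\sum_{j\text{ unpromoted},\ x_t^j=v}W_i(j),\qquad\tilde q_i(v)=\eta+\eta^2\Big\lceil\frac{q_i(v)}{\eta^2}\Big\rceil .$$

Let $Z_t$ be the vector of all the $\tilde q_i(v)$. After seeing $y_t$, multiply $W_i(j)$ by $p_i(x_t^j\mid y_t)/\tilde q_i(x_t^j)$ for each unpromoted $j$.

For each $i$, the updated weights sum to $K\sum_vq_i(v)p_i(v\mid y_t)/\tilde q_i(v)\le K$. This has four consequences:

- no weight ever exceeds $K$;
- $\tilde q_i(1)+\tilde q_i(-1)\le1+4\eta$;
- the number of possible values of $Z_t$ is bounded independently of $K$;
- at most $hN_0K^\eta\le K^{2\eta}$ experts are promoted.

The forecaster runs Hedge on all predictors of the form $g(Z_t,u^1,\dots,u^h)$. Such a predictor is specified by a $\pm1$-valued table $g$ and $h$ ranks, each at most $K^{2\eta}+1$. Here $u^i$ is the report of the expert holding the $i$th chosen rank, or $0$ if no expert holds it yet. The logarithm of the number of predictors is at most $3h\eta\ln K$. By (3), the regret in loss is at most $\sqrt{2hM\eta}\,\ln K$.

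*Loss in the first phase.* Let $S_t=\{i:\sigma(i)\text{ is promoted by stage }t\}$. Group the stages into *cells* according to the value $(S,Z)$ of $(S_t,Z_t)$. To each cell attach a triple $(l,\alpha,\nu)$, where $l\le h$ is the largest integer with $[l]\subseteq S$, $\alpha$ is the frequency of the rarer outcome in the cell, and $\nu\ln K$ is its number of stages.

The vector $Z_t$ uses no current report of a promoted expert. So, given the past, $y_t$, and $Z_t$, the promoted honest experts report according to their usual product law. For each cell, outcome, and pattern of these reports, the count minus the sum of its conditional probabilities is a martingale with variance at most $N_0$. There are boundedly many such martingales, so all are $o(\ln K)$ with probability $1-o(1)$.

One of the predictors uses the ranks of the honest experts, with an unused rank for any that is never promoted, and applies in each cell the Bayes rule for the empirical prior. Consequently, with probability $1-o(1)$, the forecaster's realized loss $Y$ in this phase satisfies

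$$\frac{Y}{\ln K}\le\sum_{\text{cells}}\nu\beta_l(\alpha)+\sqrt{2hM\eta}+o(1). \tag{12}$$

*Evidence in the first phase.* While $\sigma(i)$ is unpromoted, $\ln W_i(\sigma(i))$ has increments $X_t=\ln(p_i(x\mid y_t)/\tilde q_i(x))$, where $x$ is its report. Compare $X_t$ with

$$\psi_t=\sum_vp_i(v\mid y_t)\ln\frac{p_i(v\mid y_t)}{\tilde q_i(v)} .$$

Changing $x$ changes each $q_i(v)$ by at most $K^{-\eta}\le\eta^2$, and hence changes each $\ln\tilde q_i(v)$ by at most $\eta$. Conditioning on the past, $y_t$, and all other reports shows that $X_t-\psi_t$ has conditional mean at least $-\eta$. These differences are bounded independently of $K$.

By Gibbs' inequality, the average of $\psi_t$ over a cell is at least $I_i(\alpha)-\ln(1+4\eta)$. Also $\sum X_t\le\ln K$, because no weight exceeds $K$. The Azuma–Hoeffding inequality now gives, with probability $1-o(1)$,

$$\sum_{\text{cells with }i\notin S}\nu I_i(\alpha)\le1+6M\eta\qquad\text{for all }i\in[h]. \tag{13}$$

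Let $F$ be the event that (12) and (13) hold. Since $S_t$ increases with $t$, for each $i$ there is one index $i'\le i$ absent from $S$ in every cell of level $l<i$. By (8) and (13) for $i'$, the triples of level below $h$ form a schedule after their durations are divided by $1+6M\eta$. Cells of level $h$ have $\beta_h(\alpha)\le\beta$. Thus on $F$,

$$Y-N_0\beta\le\big((1+6M\eta)\kappa(\mu)+\sqrt{2hM\eta}+o(1)\big)\ln K . \tag{14}$$

Suppose in addition that some honest expert is unpromoted at stage $N_0$. Then its sum in (13) runs over all cells, and (8) gives $\sum\nu\alpha\le1/I_h(\frac12)$. Since $\beta_l(\alpha)\le\alpha$, (12) and the choice of $M$ yield

$$Y-N_0\beta\le-C_1\ln K . \tag{15}$$

*Second phase.* The forecaster can check (15). If it holds, start Algorithm 1 with the default parameter. Conditionally on the first phase, the total damage is then at most $C_1\chi\sqrt N$.

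If (15) fails, renumber the experts so that the promoted ones come first, and start Algorithm 1 with $\lambda=\lceil\ln(2K^{2\eta})\rceil$. On $F$ all honest experts have been promoted, so Proposition 2 bounds the further damage by $256C_0\lambda+C_0\chi\sqrt N$. Outside $F$, the same proposition bounds the total damage by $O_\eta(\ln K)+C_0\chi\sqrt N$.

Since $\mathbb P(F^c)=o(1)$, combining these cases with (14) gives

$$D_N(K,\mu)\le\big((1+6M\eta)\kappa(\mu)+\sqrt{2hM\eta}+512C_0\eta+o(1)\big)\ln K+C\chi\sqrt N ,$$

with $C=\max\{C_0,C_1\}$. Letting $\eta\to0$ completes the proof. ∎

## V. Examples

*One honest expert.* The only signed sum of the other weights is the empty sum, so the profile is critical. For $K=2$, the $O(\sqrt N)$ guarantee of [4] therefore has the optimal order when $\mu>\frac12$. For large $K$, the cost of the additional malicious experts is an additive $\ln K$.

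*Two honest experts.* A single positive weight has no zero signed sum, so the profile is never critical. This includes $\mu=(0.9,0.51)$, where the optimal vote ignores the second expert entirely. That expert still lowers the damage from order $\sqrt N$ to a constant, because it would break ties between the first expert and a convincing impostor.

*Three or more honest experts.* Critical weight vectors lie in finitely many hyperplanes, so almost every profile has bounded damage. Weights proportional to $(1,2,2)$ are critical, while weights proportional to $(3,2,2)$ are not.

*Equal accuracies.* The signed-sum criterion holds exactly when $h$ is odd. The two bounds in (10) coincide, so for even $h$ and common accuracy $\mu_1$, Theorem 2 reads

$$D_N(K,\mu)\sim\frac{\frac12-\beta}{\ln2-\mathrm{Ent}(\mu_1)}\,\ln K .$$

The denominator is the capacity of the binary symmetric channel formed by one honest expert. For two experts of accuracy $\frac34$, the coefficient is about $1.91$. As $\mu_1\to1$, the expression tends to $\log_4K$, the known leading term for prediction with a perfect expert [10], [11].

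## VI. Conclusions and Future Directions

We determined how much a coalition of malicious experts can cost a strategic learning system. For every noncritical profile the cost is bounded in time and logarithmic in the size of the coalition. Critical profiles add a term of order $\sqrt N$ that does not grow with the coalition. One efficient forecaster attains both rates without knowing the profile. Offline attacks already attain the lower bounds, so adaptivity does not change the order of the damage, although it does against MW [1], [4].

Several questions remain. We have not found the coefficient of $\sqrt N$ for critical profiles. The forecaster that attains $\kappa(\mu)$ knows $\mu$, and we do not know whether this is necessary. It would also be useful to obtain explicit constants in terms of the distance to the critical set, and to find the analogue of criticality for non-binary outcomes.

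## Appendix A: Auxiliary Lemmas

**Lemma 7.** For all $k$ larger than a constant depending only on $h$, we have $\mathbb P(E_k^c)\le\exp(-\lambda4^k/4)$.

*Proof.* Fix a block, a set $J$, and a function $\varphi:\{\pm1\}^{H\cup J}\to\{\pm1\}$. The vector $s_t^J$ is fixed before $s_t^H$ is drawn. Hence the variables

$$\varphi(s_t^H,s_t^J)-\sum_uP(u)\varphi(u,s_t^J)$$

are martingale differences, each with conditional range of length at most $2$. Their average over the block exceeds $\delta$ with probability at most $\exp(-b\delta^2/2)=\exp(-\lambda4^k/2)$.

The left side of (5) is the maximum of this average over $\varphi$. There are $2\cdot4^k$ blocks, at most $\exp(\lambda k2^k)$ sets $J$, and at most $2^{2^{h+k}}$ functions $\varphi$. A union bound completes the proof. ∎

The next two lemmas are the standard analyses of [19] and [18], with our parameters.

**Lemma 8.** Let $u$ be supported on the consulted experts, with $\|u\|\le k$. In each block of epoch $k$, the average gain of the linear predictor is at least

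$$1-\frac1b\sum_t|1-u\cdot s_t|-k\sqrt{2\cdot32^{-k}} .$$

*Proof.* Its gain is $v_t\cdot s_t$ clipped to $[-1,1]$, which is at least $1-|1-v_t\cdot s_t|$. By convexity,

$$|1-v_t\cdot s_t|-|1-u\cdot s_t|\le\operatorname{sign}(1-v_t\cdot s_t)\,(u-v_t)\cdot s_t .$$

The vector $u$ is a convex combination of the at most $\exp(\lambda2^k)$ vectors $\pm k\mathbf e_j$. By (3), the right side sums to at most $k\sqrt{2b\lambda2^k}=bk\sqrt{2\cdot32^{-k}}$. ∎

**Lemma 9.** On every initial segment of an epoch,

$$\sum_ty_t(\hat y_t-d_t)\ge-\delta,\qquad\sum_ty_t(\hat y_t-c_t)\ge-5\delta n .$$

*Proof.* Each update multiplies $1+W$ by $1+\delta y_t(\hat y_t-d_t)$. If $W'$ is the final weight, then

$$\delta\sum_ty_t(\hat y_t-d_t)\ge\ln(1+W')-\delta^2\ge\max\{0,\ln W'\}-\delta^2 .$$

This gives the first inequality. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$\ln W'\ge2\ln\delta+\delta\sum_ty_t(c_t-d_t)-4\delta^2n .$$

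The second inequality follows because $\delta^2+2\ln(1/\delta)\le2\lambda\delta^{-2}=\delta^2n$. ∎

*Proof of Proposition 3.* For the upper bound, apply (3) to the at most $K^h$ placements of the rule $f=f_P$.

For the lower bound, form $G=\lfloor K/h\rfloor$ disjoint ordered groups of size $h$, and make a uniformly random group honest. Leftover experts report $+1$, and the outcomes are fair coins. Let $\mathsf U$ be the uniform law on $\{\pm1\}^h$, put $\gamma=\sqrt{\ln G/(2N)}\le1$, and write

$$P=\omega(1+\gamma f)\mathsf U+(1-\omega)P' .$$

For a small $\omega>0$ depending only on $\mu$, $P'$ is a probability law and $f_{P'}=f$. Hence

$$a=\omega\gamma\,\mathbb E_{\mathsf U}f^2+(1-\omega)A(P').$$

After seeing the honest reports, the adversary samples the mixture component from its conditional law. In the first component, the other groups report independent uniform vectors. In the second, they copy the honest group. We reveal the component to the forecaster.

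Stages of the second kind reveal nothing about the placement and allow expected gain at most $A(P')$. The posterior probability $\pi(g)$ of group $g$ is thus proportional to $\Lambda_g=\prod(1+\gamma y_tf(x_t^g))$, where the product runs over past stages of the first kind.

At a stage of the first kind, the groups' reports are independent and uniform, and the conditional mean of $y_t$ is $\gamma\sum_g\pi(g)f(x_t^g)$. The expected gain is therefore at most $\gamma(\mathbb E\sum_g\pi(g)^2)^{1/2}$.

Let $\mathbb E_0$ refer to the law under which the reports at all such stages are independent of the outcomes. The true law of the past has density $\sum_g\Lambda_g/G$ with respect to it, so

$$\mathbb E\sum_g\pi(g)^2=\frac1G\,\mathbb E_0\frac{\sum_g\Lambda_g^2}{\sum_g\Lambda_g}\le\frac1G\Big(\mathbb E_0\sum_g\Lambda_g^2\Big)^{1/2}\le\Big(\frac{(1+\gamma^2)^N}{G}\Big)^{1/2}\le G^{-1/4}.$$

The damage is consequently at least $\frac12N\omega\gamma\,(\mathbb E_{\mathsf U}f^2-G^{-1/8})$, which is $\Omega(\sqrt{N\ln K})$ for large $K$. ∎
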